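# Asymptotically Sharp Tail Bounds in Every Dimension for Distributions with Given Regular Marginals and Strictly Feasible Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be the sharp upper bound for a $d$-variate distribution function at a given point, when the univariate marginals and the correlation matrix are prescribed. We compare $U$ with a bound $V$ that combines the Fréchet and Chebyshev inequalities. For finitely supported marginals, $V$ is the optimum value of a small convex program. We assume that the marginals are bounded and have enough mass near both ends of their supports, as finite and uniform laws do. We also assume that the correlation matrix is $(1-\eta)R_0+\eta I$, with $R_0$ attainable and $\eta>0$. Then
$$V(1-CV/\eta^2)\le U\le V,$$
where $C$ depends only on a common regularity constant of the marginals, and not on $d$. The order of the error is optimal in both $V$ and $\eta$. In particular, for such data the Gallot–Kounias bound solves Boole's problem asymptotically as $V/\eta^2\to0$. Under the same assumptions, with $\eta$ fixed, a semidefinite bound is asymptotically sharp for an arbitrary event whenever it is $o(d^{-1/2})$, and this threshold is optimal. Also, a weighted sum that is weakly correlated with each of its terms can have approximately any law with the correct mean and variance.

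**Keywords:** Distributions with given marginals, covariance constraints, Boole's problem, Chebyshev inequalities, convex order.

## 1 Introduction

This paper deals with bounds for probabilities and expectations of a random vector whose univariate marginals and covariances are known. Let $F_1,\dots,F_d$ be laws on the line, standardized to have mean 0 and variance 1, and let $R$ be a correlation matrix. The problem is
$$\begin{array}{ll}\min(\max)&\int c\,dP\\ \text{subject to}&P\text{ is a law on }\mathbb R^d\text{ with marginals }F_1,\dots,F_d,\\ &\int xx^T\,dP=R.\end{array}\tag{1}$$
We write $\Pi(R)$ for its feasible set and put $U(A)=\sup\{P(A):P\in\Pi(R)\}$. If $A$ is a lower orthant, then $U(A)$ is the sharp upper bound for the distribution function.

Hou and Prékopa (2005) studied (1) for discrete marginals. They found dual feasible bases for $d=2$ and $d=3$ under higher-order convexity conditions on $c$. For general $d$ the linear program has exponentially many variables. With two-point marginals it is Boole's problem (Hailperin 1965), for which even feasibility is NP-complete (Pitowsky 1991).

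Many valid bounds are known, for instance those of Gallot (1966), Kounias (1968) and Yang et al. (2016). The sharpness results known to us either discard part of the information or require special data.

- The Chebyshev-type bounds of Marshall and Olkin (1960), Bertsimas and Popescu (2005), Vandenberghe et al. (2007) and Popescu (2007) are sharp when the marginals are free.
- The bounds of Dawson and Sankoff (1967) and Boros and Prékopa (1989) are sharp when only two binomial moments are given, and hence for exchangeable data. Bernard et al. (2017) keep the marginals but use only the variance of the sum.
- Ramachandra and Natarajan (2023) treat pairwise independent events, and Nelsen et al. (2001) treat bivariate copulas. Closest in spirit to our work, Peled et al. (2011) show that a classical moment bound is nearly attained by identically distributed $k$-wise independent bits.

We keep all marginals and all covariances, and assume neither symmetry nor independence. Our assumptions are regularity of the marginals and strict feasibility of $R$, both defined in Section 1.1. Under them we obtain three results.

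First, a convex program determines the sharp bound for the distribution function up to a relative error $O(V/\eta^2)$, where $V$ is its optimum value and $\eta$ is the margin of feasibility. The estimate does not involve the dimension, and its order cannot be improved. It also holds for the probability that at least $k$ of $d$ events occur, and for finitely supported variables whose bivariate marginals are all given.

Secondly, for an arbitrary event a semidefinite bound $W$ has relative error $O(W\sqrt d/\eta^2)$. For fixed $\eta$, it can fail to be asymptotically sharp when $W$ has order $d^{-1/2}$.

Thirdly, let a standardized weighted sum have correlation at most $\rho$, in absolute value, with each variable. Then its law can be placed within Wasserstein distance $O(\rho/\eta)$ of any fixed bounded standardized law.

The difficulty lies in constructing nearly extremal laws. If a Chebyshev bound is nearly attained, then the covariance matrix left for the complement of the event is nearly singular. This matrix has to be realized exactly, with prescribed marginals. We do so by removing the variance in the critical direction in successive halvings, restoring the marginals after each one.

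The rest of Section 1 contains definitions. Section 2 gives the construction, and Sections 3, 4 and 5 prove the three results. Section 6 presents applications.

### 1.1 Regular Marginals and Strict Feasibility

We write $|y|$ and $\|y\|_\infty$ for the Euclidean and maximum norms, $\|H\|$ for the operator norm, and $\preceq$ for the semidefinite order. All sets are Borel.

A standardized law $F$, with smallest and largest support points $l$ and $u$, is *$b$-regular* if
$$F^{-1}(s)-l\le bs,\qquad u-F^{-1}(1-s)\le bs\qquad(0<s<1).$$
Then $u-l\le b$, so $F$ is supported in $[-b,b]$. A finitely supported law whose two extreme atoms have mass at least $a$ is $(u-l)/a$-regular. The uniform law is $\sqrt{12}$-regular.

We call $R$ *feasible* if $\Pi(R)\ne\emptyset$. For $0<\eta\le1$ we call it *$\eta$-strictly feasible* if
$$R=(1-\eta)R_0+\eta I\quad\text{with }R_0\text{ feasible}.$$
This quantitative Slater condition implies $R\succeq\eta I$. It allows large eigenvalues and strong correlations. It holds in each of the following cases.

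1. The marginals are empirical, and $R$ is the sample correlation matrix shrunk towards $I$ with weight $\eta$, as in Schäfer and Strimmer (2005).
2. The data come from variables that are independent given a latent variable, with conditional laws at least $\eta F_i$. Removing $\eta F_i$ from each conditional law and renormalizing divides the off-diagonal covariances by $(1-\eta)^2$.
3. The marginals are supported in $[-b,b]$ and $\|R-I\|\le1/(4\pi b^2)$. Here $\eta=1/2$, by Lemma 2.3 below.

### 1.2 Two Relaxations

Let $P\in\Pi(R)$ and $t=P(A)>0$. Let $G=P(\cdot\mid A)$ have marginals $G_i$ and mean $\mu$. Since $tG\le P$,
$$tG_i\le F_i,\qquad i=1,\dots,d,\tag{2}$$
$$t\int\binom1x\binom1x^TdG\preceq\begin{pmatrix}1&0\\0&R\end{pmatrix}.\tag{3}$$
For $t<1$, a Schur complement shows that (3) is equivalent to
$$t\operatorname{cov}G+\frac t{1-t}\mu\mu^T\preceq R.\tag{4}$$
Dropping the first term gives
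$$t(1+\mu^TR^{-1}\mu)\le1.\tag{5}$$
For $t=1$, condition (3) forces $\mu=0$, so (5) holds too.

Define $W(A)$ as the supremum of those $t$ for which some law $G$ on $A$ satisfies (2) and (3). Define $V(A)$ in the same way from (2) and (5). An empty supremum is 0. Thus
$$U(A)\le W(A)\le V(A).$$
All these conditions persist when $t$ is decreased. Condition (2) is Fréchet's, and (5) is that of Marshall and Olkin. Bernard et al. (2017) combine two such conditions for a single sum.

For finitely supported marginals and $A=A_1\times\dots\times A_d$, the number $V(A)$ is the optimum value of the second-order cone program
$$\begin{array}{ll}\max&t\\ \text{subject to}&0\le h_i(x)\le F_i(\{x\}),\quad x\in A_i\cap\operatorname{supp}F_i,\\ &\sum_xh_i(x)=t,\quad\sum_xx\,h_i(x)=y_i,\quad i=1,\dots,d,\\ &t^2+y^TR^{-1}y\le t.\end{array}\tag{6}$$
Its number of variables is linear in the sum of the support sizes, whereas in (1) it is their product.

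### 1.3 Admissible Vectors and Slack

We write $Y\le_{cx}F$ if $\mathbb Ef(Y)\le\int f\,dF$ for every convex $f$. By the theorem of Strassen (1965), this holds if and only if there is a random probability measure, depending measurably on $Y$, whose mean is $Y$ and whose expectation is $F$.

A random vector $Y$ is *admissible* if $Y_i\le_{cx}F_i$ for all $i$. Equivalently, $Y_i=\int x\,dP_i$ for random probability measures $P_i$ with $\mathbb EP_i=F_i$. Given these measures, draw the variables $X_i$ independently from the $P_i$. The vector $X$ has marginals $F_i$ and the same off-diagonal covariances as $Y$. We call this operation *rounding*.

Let $\mathcal C$ be the set of covariance matrices of admissible vectors. It is convex and contains 0. Therefore $\alpha\mathcal C+\beta\mathcal C=(\alpha+\beta)\mathcal C$ for $\alpha,\beta\ge0$, and $\alpha\mathcal C$ increases with $\alpha$.

Let $Q^\circ$ denote the symmetric matrix $Q$ with its diagonal replaced by zeros. We say that $Q$ has *slack* $\kappa\in[0,1]$ if it agrees off the diagonal with a member of $(1-\kappa)\mathcal C$. Rounding then gives
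$$Q^\circ+(1-\kappa)I\in(1-\kappa)\mathcal C.\tag{7}$$
A matrix with unit diagonal is feasible if and only if it has slack 0. It is $\eta$-strictly feasible if and only if it has slack $\eta$.

## 2 Removing a Low-Rank Part of the Covariance Matrix

In this section we assume only that the standardized marginals are supported in $[-b,b]$. Note that $b\ge1$.

A displaced admissible vector need not be admissible. The first lemma shows that its covariance matrix can still be reproduced exactly, at the cost of some slack. The displacement may be unbounded and may depend on the vector.

**Lemma 2.1.** *Let $0<\kappa\le1/2$, and let $Y/\sqrt{1-\kappa}$ be admissible. Let $\Delta$ be a random vector on the same probability space, with $\mathbb E\Delta=0$ and*
$$\delta:=(\mathbb E\|\Delta\|_\infty^2)^{1/2}\le\frac\kappa{6b^6}.$$
*Then $\operatorname{cov}(Y+\Delta)\in(1-\kappa/2)\mathcal C$.*

*Proof.* We first show that if $Y$ itself is admissible and $\delta\le1$, then
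$$\operatorname{cov}(Y+\Delta)\in(1+3b^6\delta)\mathcal C.\tag{8}$$
Let $P_i$ be the random measures associated with $Y$. Put $K=1+b\|\Delta\|_\infty$ and
$$Q_i(dx)=\frac1K\Big(P_i(dx)+(K-1+\Delta_ix)F_i(dx)\Big).$$
This is a probability measure on $[-b,b]$ with mean $y_i=(Y_i+\Delta_i)/K$. In particular $|y_i|\le b$. Hence
$$Q_i^\pm(dx)=(1\pm y_ix/b^2)F_i(dx)$$
are probability measures as well, with means $\pm y_i/b^2$.

Give the three families $(Q_i)$, $(Q_i^+)$, $(Q_i^-)$ the weights $K,\omega,\omega$, where $\omega=b^4K(K-1)/2$. Put $m=\mathbb E(K+2\omega)$. Divided by $m$, these weights define a probability measure on three copies of the original space. Since $\mathbb E\Delta_i=0$,
$$\mathbb E\big[KQ_i+\omega Q_i^++\omega Q_i^-\big]=mF_i.$$
So the vector of means is admissible on the new space. Its covariance matrix is
$$\frac1m\mathbb E\big[(K+2\omega/b^4)yy^T\big]=\frac1m\mathbb E[K^2yy^T]=\frac1m\operatorname{cov}(Y+\Delta).$$
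Since $m\le1+b\delta+b^4(b\delta+b^2\delta^2)\le1+3b^6\delta$, this proves (8).

Under the hypotheses of the lemma, apply (8) to $Y/\sqrt{1-\kappa}$ and $\Delta/\sqrt{1-\kappa}$. We get $\operatorname{cov}(Y+\Delta)\in(1-\kappa+3b^6\delta)\mathcal C\subseteq(1-\kappa/2)\mathcal C$. □

**Lemma 2.2.** *Let $Y$ have mean 0 and nonsingular covariance matrix $S$. Let $0\preceq M\preceq S$ and $\operatorname{rank}M\le r$. Then some linear function $\Delta$ of $Y$ satisfies*
$$\operatorname{cov}(Y+\Delta)=S-M,\qquad\mathbb E\|\Delta\|_\infty^2\le r\max_iM_{ii}.$$

*Proof.* Write $M=BB^T$, with $B$ of size $d\times r$, and put $Z=B^TS^{-1}Y$. Then $\mathbb EYZ^T=B$, and $H=\operatorname{cov}Z=B^TS^{-1}B$ satisfies $H\preceq I$. The matrix $\Theta=(I+(I-H)^{1/2})^{-1}$ has norm at most 1, and $2\Theta-\Theta H\Theta=I$. For $\Delta=-B\Theta Z$ we obtain
$$\operatorname{cov}(Y+\Delta)=S-B(2\Theta-\Theta H\Theta)B^T=S-M.$$
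Finally, $\Delta_i^2\le M_{ii}|Z|^2$ and $\mathbb E|Z|^2\le r$. □

**Theorem 2.1.** *Let $R$ be $\eta$-strictly feasible. Let $0\preceq M\preceq R$, $\operatorname{rank}M\le r$ and $\max_iM_{ii}\le\rho^2$. If $0<\varepsilon\le1$ and*
$$\varepsilon\ge72b^{12}r\rho^2/\eta^2,\tag{9}$$
*then $R_\varepsilon=R-(1-\varepsilon)M$ has slack $\varepsilon\eta/2$.*

*Proof.* The conclusion holds for $\varepsilon=1$. Suppose it holds for some $\varepsilon$ that satisfies (9). We prove it for $\varepsilon/2$.

Put $\kappa=\varepsilon\eta/2$ and $S=R_\varepsilon^\circ+(1-\kappa)I$. By (7), $S=\operatorname{cov}Y$ with $Y/\sqrt{1-\kappa}$ admissible. The diagonal entries of $R_\varepsilon$ are at most 1, so
$$S\succeq R_\varepsilon-\kappa I\succeq\varepsilon R-\kappa I\succeq\frac\varepsilon2R\succeq\frac\varepsilon2M.$$
Lemma 2.2 gives $\Delta$ with $\operatorname{cov}(Y+\Delta)=S-\varepsilon M/2$. By (9),
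$$\mathbb E\|\Delta\|_\infty^2\le\frac{\varepsilon r\rho^2}2\le\Big(\frac\kappa{6b^6}\Big)^2.$$
Lemma 2.1 now gives $S-\varepsilon M/2\in(1-\kappa/2)\mathcal C$. This matrix agrees with $R_{\varepsilon/2}$ off the diagonal, so $R_{\varepsilon/2}$ has slack $\varepsilon\eta/4$.

Given any $\varepsilon$ as in the theorem, choose $k\ge0$ with $2^{-k-1}<\varepsilon\le2^{-k}$. By induction the conclusion holds at $2^{-k}$ and at $2^{-k-1}$. Both the matrix and the asserted slack are affine in $\varepsilon$, so the convexity of $\mathcal C$ completes the proof. □

Perturbations of large rank but small norm are handled by the sine transformation familiar from Krivine (1979).

**Lemma 2.3.** *Every symmetric matrix $H$ agrees off the diagonal with a member of $2\pi b^2\|H\|\,\mathcal C$.*

*Proof.* Assume $H\ne0$, and put $T=H^\circ/(4\|H\|)$, so that $\|T\|\le1/2$. The operator norm is submultiplicative for entrywise products. Hence the matrix $(\sin T_{ij})$ has norm at most $\sinh(1/2)<1$, and there is a centered Gaussian vector $g$ with covariance matrix $I+(\sin T_{ij})$.

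The vector $Y_i=\operatorname{sign}(g_i)/b$ is admissible, as the measures $(1\pm x/b)F_i(dx)$ show. By the arcsine formula, for $i\ne j$,
$$\mathbb EY_iY_j=\frac{2T_{ij}}{\pi b^2}=\frac{H_{ij}}{2\pi b^2\|H\|}.\qquad\square$$

## 3 Bounding the Distribution Function

Placing mass on an event uses up a part of each marginal. Regularity ensures that a slightly contracted vector fits into what remains.

**Lemma 3.1.** *Let $X$ have the $b$-regular law $F$. Let $G$ be a law with $tG\le F$, where $0<t\le1/2$, and let $F'=(F-tG)/(1-t)$ have mean $m'$. If $0\le\theta\le1-4b^2t$, then $m'+\theta X\le_{cx}F'$.*

*Proof.* Put $q(s)=F^{-1}(1-s)$ and $Q(s)=\int_0^sq$. Define $\tilde q$ and $\tilde Q$ in the same way from $F'$. The two laws to be compared have equal means. By the quantile criterion for the convex order (Shaked and Shanthikumar 2007, Section 3.A), we must show that
$$sm'+\theta Q(s)\le\tilde Q(s),\qquad0\le s\le1.\tag{10}$$
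It suffices to treat $s\le1/2$, since the same argument for $-X$ gives the other half.

We have $F'((x,\infty))\ge F((x,\infty))-t$, so $\tilde q(s)\ge q(s+t)$ for almost all $s\le1/2$. By regularity,
$$Q(s)-\tilde Q(s)\le Q(s)+Q(t)-Q(s+t)\le\min(s,t)\,b(s+t)\le2bst.$$
Next, $Q(s)$ is the largest value of $\mathbb EhX$ over random variables $0\le h\le1$ with mean $s$. The choice $h=s(1+X/b)$ gives $Q(s)\ge s/b$. Also $|m'|\le2bt$. Therefore
$$(1-\theta)Q(s)\ge4bst\ge sm'+Q(s)-\tilde Q(s),$$
which is (10). □

The next theorem completes a solution of the relaxation to a solution of (1).

**Theorem 3.1.** *Let the marginals be $b$-regular, and let $R$ be $\eta$-strictly feasible. Let $0<t<1$, and let $G$ be a law with mean $\mu$ that satisfies (2). Suppose that $\operatorname{cov}G=\Gamma+H$, where $\Gamma,H\succeq0$, $\operatorname{rank}\Gamma\le r$, $\|H\|\le\lambda$ and*
$$t\Gamma+\frac t{1-t}\mu\mu^T\preceq R.$$
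*If $\varepsilon=216b^{14}(1+r+\lambda)t/\eta^2<1$, then some $P\in\Pi(R)$ satisfies $P\ge(1-\varepsilon)tG$.*

*Proof.* The condition $\varepsilon<1$ implies $t<1/(216b^{14})$. Put $t'=(1-\varepsilon)t$ and
$$M=t\Gamma+\frac t{1-t'}\mu\mu^T.$$
Then $0\preceq M\preceq R$, $\operatorname{rank}M\le r+1$ and $M_{ii}\le3b^2t$. By Theorem 2.1, the matrix $R-(1-\varepsilon)M$ has slack
$$\kappa=\varepsilon\eta/2\ge108b^{14}(1+\lambda)t.$$
Apply Lemma 2.3 to $-t'H$. Since $2\pi b^2t\lambda\le\kappa/2$, the matrix
$$Q=R-(1-\varepsilon)M-t'H=R-t'\operatorname{cov}G-\frac{t'}{1-t'}\mu\mu^T$$
has slack $\kappa/2$. Choose an admissible $Y$ such that $(1-\kappa/2)\operatorname{cov}Y$ agrees with $Q$ off the diagonal.

The remaining marginals $F_i'=(F_i-t'G_i)/(1-t')$ have mean vector $m'=-t'\mu/(1-t')$. Define $\theta>0$ by $\theta^2=(1-\kappa/2)/(1-t')$. We have
$$(1-4b^2t')^2(1-t')\ge1-9b^2t\ge1-\kappa/2,$$
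so $\theta\le1-4b^2t'$. By Lemma 3.1 and transitivity, $m_i'+\theta Y_i\le_{cx}F_i'$ for every $i$. Rounding $m'+\theta Y$ to these marginals gives a law $P'$ whose covariance matrix agrees with $Q/(1-t')$ off the diagonal.

The law $P=t'G+(1-t')P'$ has marginals $F_i$, and hence unit variances. Its covariance matrix is
$$t'\operatorname{cov}G+(1-t')\operatorname{cov}P'+\frac{t'}{1-t'}\mu\mu^T,$$
which agrees with $R$ off the diagonal too. □

We can now prove the main result.

**Theorem 3.2.** *Let the marginals be $b$-regular, and let $R$ be $\eta$-strictly feasible. Assume one of the following:*

*(a) $A=A_1\times\dots\times A_d$;*

*(b) the marginals are two-point laws, and $A$ is the event that the number of coordinates taking their larger value lies in $[k,k']$, where $k$ and $k'$ are integers.*

*Then, with $C=648b^{16}$,*
$$V(A)\Big(1-\frac{C\,V(A)}{\eta^2}\Big)\le U(A)\le V(A).\tag{11}$$
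*Moreover, $U(A)\ge\eta^2V(A)/(4C)$, whatever the size of $V(A)$.*

*Proof.* We may assume $V(A)>0$. Let $0<t<V(A)$, and let $G$ be a law on $A$ satisfying (2) and (5). These conditions involve only the marginals of $G$. We replace $G$ by a law on $A$ with the same marginals and $\|\operatorname{cov}G\|\le2b^2$.

In case (a), take the product of the marginals.

In case (b), we use a theorem of Srinivasan (2001). It states that any probabilities with an integer sum are the marginals of a 0–1 vector with constant sum and nonpositive pairwise covariances. By adding one dummy coordinate if necessary, we get a law with the marginals of $G$ under which the count equals the floor or the ceiling of its mean. That mean lies in $[k,k']$, so the law is carried by $A$. Its covariance matrix $H$ has nonpositive off-diagonal entries. Writing $\bar y_i=|y_i|$, we have
$$y^THy\le2\sum_iH_{ii}y_i^2-\bar y^TH\bar y\le2b^2|y|^2.$$

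In both cases Theorem 3.1, with $\Gamma=0$ and $\lambda=2b^2$, gives $U(A)\ge t(1-Ct/\eta^2)$. This inequality is trivial if its right side is not positive. Letting $t$ increase to $V(A)$ proves (11). The choice $t=\eta^2V(A)/(2C)$ proves the last assertion. □

In case (b), $V(A)$ is computed from (6) with unrestricted supports and the additional constraint $kt\le\sum_ih_i(u_i)\le k't$. Here $u_i$ is the larger value of the $i$th variable.

The error term in (11) has the correct order in both parameters.

**Theorem 3.3.** *Let $0<\eta\le1/2$, and let $d\ge1/\eta$ be odd. For symmetric $\pm1$ marginals there are an $\eta$-strictly feasible $R$ and a lower orthant $A$ such that*
$$\frac\eta{d+1}\le V(A)\le\frac{2\eta}d,\qquad U(A)\le V(A)\Big(1-\frac{V(A)}{8\eta^2}\Big).$$

*Proof.* Let $R_0$ be the correlation matrix of the uniform law on the sign vectors with sum $\pm1$. All row sums of $R=(1-\eta)R_0+\eta I$ equal $\lambda=\eta+(1-\eta)/d$, and $\eta\le\lambda\le2\eta\le1$. For $A=\{x:x_i\le-1\text{ for all }i\}$ we have $V(A)=\lambda/(d+\lambda)$. This gives the first assertion.

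Under any $P\in\Pi(R)$ the coordinate sum is odd and has second moment $\lambda d$. Hence $\lambda d\ge1+(d^2-1)P(A)$, which means $P(A)\le\eta/(d+1)$. It follows that
$$1-\frac{U(A)}{V(A)}\ge1-\frac\eta\lambda=\frac{1-\eta}{\lambda d}\ge\frac1{4\eta d}\ge\frac{V(A)}{8\eta^2}.\qquad\square$$

The minimization problem is simpler. Its value is exponentially small in the total marginal mass that $A$ excludes.

**Theorem 3.4.** *If $R$ is $\eta$-strictly feasible and $A=A_1\times\dots\times A_d$, then*
$$\inf_{P\in\Pi(R)}P(A)\le\exp\Big(-\frac\eta2\sum_i\big(1-F_i(A_i)\big)\Big).$$

*Proof.* Start with a vector whose law is in $\Pi(R_0)$. Independently for each $i$, replace its $i$th coordinate by a fresh draw from $F_i$ with probability $\kappa=1-\sqrt{1-\eta}\ge\eta/2$. The resulting law is in $\Pi(R)$. Given the starting vector, the probability of $A$ is at most $\prod_i(1-\kappa(1-F_i(A_i)))$. □

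Finally, the covariances may be replaced by the full bivariate marginals. Suppose that all $F_i$ are finitely supported, with all atoms of mass at least $b^{-2}$. Let the components of $\varphi_i$ form an orthonormal basis of the mean-zero functions in $L^2(F_i)$. Then $|\varphi_i(x)|^2=1/F_i(\{x\})-1\le b^2$.

Prescribing all bivariate laws is the same as prescribing the block covariance matrix $R$ of $(\varphi_i(X_i))_{i\le d}$. Define $U(A)$ under these constraints. Define $V(A)$ by (2) and (5), with $\mu=(\int\varphi_i\,dG_i)_{i\le d}$.

**Theorem 3.5.** *In this setting, suppose that the prescribed bivariate laws are those of $(1-\eta)P_0+\eta\,F_1\otimes\dots\otimes F_d$, for some law $P_0$ with marginals $F_i$. Then (11) holds for every product set $A$.*

*Proof.* Call $Y$ admissible if $Y_i=\int\varphi_i\,dP_i$ with $\mathbb EP_i=F_i$. In Section 1.3, Lemmas 2.1 and 2.2, and Theorem 2.1, make the following substitutions.

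- The diagonal becomes the block diagonal.
- $\|\Delta\|_\infty$ becomes $\max_i|\Delta_i|$, and $M_{ii}$ becomes $\operatorname{tr}M_{ii}$.
- The products $\Delta_ix$ and $y_ix$ become $\Delta_i^T\varphi_i(x)$ and $y_i^T\varphi_i(x)$.

The proofs are unchanged. They use only that $\varphi_i$ has mean 0, identity covariance and norm at most $b$.

Now follow the proof of Theorem 3.1, with $G$ a product law, $\Gamma=0$ and $\lambda=b^2$. Lemma 2.3 is not needed, because $H$ is block diagonal. In place of Lemma 3.1, round with the random measures
$$P_i'=\theta P_i+F_i'-\theta F_i.$$
They are probability measures, since $F_i'\ge(1-b^2t')F_i\ge\theta F_i$. They satisfy $\mathbb EP_i'=F_i'$ and $\int\varphi_i\,dP_i'=m_i'+\theta Y_i$, as that proof requires. We conclude as in Theorem 3.2. □

## 4 The Case of an Arbitrary Event

A general event can force strong dependence among the coordinates. We therefore use the bound $W$, which keeps the covariance matrix of $G$.

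**Theorem 4.1.** *Let the marginals be $b$-regular, and let $R$ be $\eta$-strictly feasible. For every set $A$, with $C=648b^{16}$,*
$$W(A)\Big(1-\frac{C\sqrt d\,W(A)}{\eta^2}\Big)\le U(A)\le W(A).$$

*Proof.* Let $0<t<W(A)$, and let $G$ be a law on $A$ satisfying (2) and (4). The trace of $\operatorname{cov}G$ is at most $b^2d$. Let $\Gamma$ be the part of its spectral decomposition that belongs to the $r=\lfloor\sqrt d\rfloor$ largest eigenvalues. The remainder has norm at most $b^2d/(r+1)\le b^2\sqrt d$. Theorem 3.1 gives $U(A)\ge t(1-C\sqrt d\,t/\eta^2)$. Let $t$ increase to $W(A)$. □

For fixed $b$ and $\eta$, the bound $W$ is thus asymptotically sharp whenever $W=o(d^{-1/2})$. This range cannot be enlarged.

**Theorem 4.2.** *For every $\gamma>0$ there are $\eta>0$ and a sequence of instances, with $d\to\infty$, 13-regular two-point marginals, $\eta$-strictly feasible matrices and events $A$, such that $\sqrt d\,W(A)$ stays between two positive constants and $U(A)\le\gamma W(A)$.*

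*Proof.* Fix $\eta\le1/2$ and a positive integer $\Lambda$. Let $N$ tend to infinity through multiples of 5, and put $D=N^2$ and $\delta=2/\sqrt N$. All constants in the $O$-terms below are absolute.

For $e\in\mathbb R^N$ let $\psi(e)=\mathbb E|e^T\xi|$, where $\xi$ is uniform on $\{\pm1\}^N$. There are sign vectors $\xi_1,\dots,\xi_D$ such that
$$\frac1D\sum_s|e^T\xi_s|\le\psi(e)+\delta\qquad\text{whenever }|e|=1.\tag{12}$$
Indeed, choose them independently and uniformly. By symmetrization and the contraction principle (Ledoux and Talagrand 1991, Chapter 4), the expected supremum of the left side minus $\psi(e)$ is at most $2\mathbb E|D^{-1}\sum_s\xi_s|\le\delta$.

*The instance.* There are $D$ symmetric sign variables $X_1,\dots,X_D$. There are also $2N$ blocks, labelled $(j,\pm)$ for $j\le N$, each containing $\Lambda N$ variables. A block variable equals 2 with probability $1/5$, and $-1/2$ otherwise. Thus $d=(1+2\Lambda)N^2$.

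Define a law $P_0$ as follows. Choose $J\le N$ and a sign $\sigma$ uniformly and independently, and put $X_s=\sigma\xi_{sJ}$. Fill block $(J,\sigma)$ with the value 2, and block $(J,-\sigma)$ with the value $-1/2$. Draw all other block variables independently from $\{2,-1/2\}$, with mean $-3/(4(N-1))$. This gives the required marginals.

Let $R_0$ be the correlation matrix of $P_0$, and put $R=(1-\eta)R_0+\eta I$. Let $A$ be the event that every block is constant.

Write $B_j^\pm$ for the block averages, and put
$$a=\frac1D\sum_sX_s\xi_s,\qquad T=\sum_j\big((B_j^+)^2+(B_j^-)^2\big).$$
Under $P_0$ we have $a_J=\sigma$. Expectations of quadratic forms are determined by $R$. Hence, under every $P\in\Pi(R)$,
$$\mathbb E|a|^2\ge1-\eta,\qquad\mathbb E\sum_ja_j(B_j^+-B_j^-)=\frac52(1-\eta),\qquad\mathbb ET\le\frac{17}4+O\Big(\frac1\Lambda+\frac1N\Big).\tag{13}$$

*The size of $W(A)$.* On $A$ we have $T\ge N/2$. So (3) and (13) give $W(A)=O(1/N)$.

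For a lower bound, define $G$ as follows. The sign variables are independent. Independently of them, choose $N/5$ indices $j$ uniformly. Fill both blocks of each chosen index with 2, and all other blocks with $-1/2$. Then $G$ is carried by $A$ and has marginals $F_i$.

For $y\in\mathbb R^d$, let $z_j$ be the sum of its entries over the two blocks with index $j$, and let $\bar z$ be the average of the $z_j$. Then
$$y^T(\operatorname{cov}G)y\le|y|^2+\frac N{N-1}\sum_j(z_j-\bar z)^2.$$
Conditioning on $J$ under $P_0$ shows that
$$y^TRy\ge\eta|y|^2+(1-\eta)\frac9{16N}\sum_j(z_j-\bar z)^2.$$
So (4) holds with $t=1/(4N)$ for large $N$, and $W(A)\ge1/(4N)$.

*The size of $U(A)$.* Fix $P\in\Pi(R)$, and let $j^*$ be the first index that maximizes $|a_j|$. We show that $a$ is concentrated on this index, by a weak form of the theorem of Friedgut et al. (2002).

For a unit vector $e$ put $Z=e^T\xi$. By the Cauchy–Schwarz and Khintchine inequalities,
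$$2(1-\max_je_j^2)\le\mathbb E(Z^2-1)^2\le\big(\mathbb E(|Z|-1)^2\big)^{1/2}\big(\mathbb E(|Z|+1)^6\big)^{1/2}=O\big(\sqrt{1-\psi(e)}\big).$$
Since $|a|^2=D^{-1}\sum_sX_sa^T\xi_s$, inequality (12) gives $|a|\le\psi(a/|a|)+\delta\le1+\delta$ when $a\ne0$. Consequently
$$\tau:=\sum_{j\ne j^*}a_j^2=O\big(\sqrt{1+\delta-|a|}\big).$$
By (13), $\mathbb E|a|\ge(1-\eta)/(1+\delta)$. Therefore $\mathbb E\tau=O(\sqrt{\eta+\delta})$.

Put $g=|B_{j^*}^+-B_{j^*}^-|$. Pointwise,
$$\sum_ja_j(B_j^+-B_j^-)\le(1+\delta)g+\sqrt{2\tau T}.$$
With (13) this yields $\mathbb Eg\ge5/2-O((\eta+\delta)^{1/4})$.

For $x,x'\in[-1/2,2]$, the tangents to the square function at 2 and at $-1/2$ give $x^2+x'^2\ge17/4-4(5/2-|x-x'|)$. Hence
$$T\ge\frac{17}4-4\Big(\frac52-g\Big)+\frac{N-1}2\,1_A.$$
Taking expectations and using (13) once more, we obtain
$$N\,P(A)=O\big((\eta+\delta)^{1/4}+1/\Lambda+1/N\big).$$
Choose $\eta$ small and $\Lambda$ large. Then the right side is below $\gamma/4$ for all large $N$. □

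## 5 The Case of a Weighted Sum

Popescu (2007) showed that if only means and covariances are prescribed, then a linear combination can have any law with the correct mean and variance. We prove an approximate version in which the marginals are prescribed too. No event has to be rare here.

Let $w^TRw=1$, and put
$$\rho=\|Rw\|_\infty=\max_i|\operatorname{corr}(X_i,w^TX)|.$$

**Theorem 5.1.** *Let $F_0,F_1,\dots,F_d$ be standardized laws on $[-b,b]$, and let $R$ be $\eta$-strictly feasible for $F_1,\dots,F_d$. Then there is a pair $(Z,X)$ such that $Z$ has law $F_0$, the law of $X$ is in $\Pi(R)$, and*
$$\mathbb E(w^TX-Z)^2\le4608\,b^{12}\rho^2/\eta^2.$$

*Proof.* We work in dimension $d+1$, with marginals $F_0,\dots,F_d$. Put $v=Rw$ and
$$B_\varepsilon=\begin{pmatrix}1&(1-\varepsilon)v^T\\(1-\varepsilon)v&R\end{pmatrix}.$$
Since $vv^T\preceq R$, we have $B_0\succeq0$. Hence $B_\varepsilon\succeq\varepsilon B_1\succeq\varepsilon\eta I$ for $0\le\varepsilon\le1$. The matrix $B_1$ has slack $\eta$.

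Let $\varepsilon_0=2304b^{12}\rho^2/\eta^2$. We claim that if $\varepsilon_0\le\varepsilon\le1$ and $B_\varepsilon$ has slack $\kappa=\varepsilon\eta/4$, then $B_{\varepsilon/2}$ has slack $\kappa/2$.

By (7), choose $(Y_0,Y)$ with covariance matrix $B_\varepsilon-\kappa I$, such that $(Y_0,Y)/\sqrt{1-\kappa}$ is admissible. Put $\theta=1-\varepsilon$ and $\theta'=1-\varepsilon/2$. The residual $\tilde Y=Y-\theta vY_0/(1-\kappa)$ is uncorrelated with $Y_0$. Its covariance matrix is
$$S=R-\kappa I-\frac{\theta^2}{1-\kappa}vv^T.$$
Let $M=(\theta'^2-\theta^2)vv^T/(1-\kappa)$. Then $S-M$ is a Schur complement of the positive definite matrix $B_{\varepsilon/2}-\kappa I$, so it is positive definite. Lemma 2.2 gives a linear function $\tilde\Delta$ of $\tilde Y$ with
$$\operatorname{cov}(\tilde Y+\tilde\Delta)=S-M,\qquad\mathbb E\|\tilde\Delta\|_\infty^2\le\tfrac43\varepsilon\rho^2.$$
Put $\Delta=\tilde\Delta+(\theta'-\theta)vY_0/(1-\kappa)$. Then $(Y_0,Y+\Delta)$ has covariance matrix $B_{\varepsilon/2}-\kappa I$, and
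$$(\mathbb E\|\Delta\|_\infty^2)^{1/2}\le2\rho\sqrt\varepsilon\le\frac\kappa{6b^6}.$$
Lemma 2.1 proves the claim.

Starting from $\varepsilon=1$ and halving, we reach some $\varepsilon<\varepsilon_0$ for which $B_\varepsilon$ is feasible. A corresponding vector $(Z,X)$ satisfies $\mathbb E(w^TX-Z)^2=2\varepsilon$. □

The order $\rho^2/\eta^2$ is optimal. Take the instance of Theorem 3.3 with equal weights. There $\rho=\sqrt{\lambda/d}$, and $w^TX$ lies on a lattice with spacing $2\rho/\lambda\in[\rho/\eta,2]$. A standardized uniform variable has mean square distance of order at least $\rho^2/\eta^2$ from such a lattice.

**Corollary 5.1.** *Consider a sequence of instances with uniformly bounded standardized marginals, $\eta$-strictly feasible matrices and $\rho/\eta\to0$. For every Lipschitz function $f$,*
$$\sup_{P\in\Pi(R)}\mathbb Ef(w^TX)\longrightarrow\sup\{\mathbb Ef(Z):\mathbb EZ=0,\ \mathbb EZ^2=1\},$$
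*and the same holds for the infima. For every $y>0$, $U(\{w^Tx\ge y\})\to1/(1+y^2)$.*

*Proof.* The variable $w^TX$ is standardized, so the stated limits are upper bounds. In the second assertion this is Cantelli's inequality.

Conversely, bounded standardized laws are dense among all standardized laws in the quadratic Wasserstein distance. Apply Theorem 5.1 to any fixed such law, enlarging $b$ if necessary. For the infima, replace $f$ by $-f$. For the second assertion, use the standardized two-point law with mass $1/(1+y'^2)$ at $y'>y$, and then let $y'$ decrease to $y$. □

## 6 Applications and Illustrative Examples

### 6.1 Boole's Problem

Let events $E_1,\dots,E_d$ have probabilities $p=(p_i)$ and pairwise probabilities $(p_{ij})$. Let $\Sigma$ be the covariance matrix of their indicators, and assume it is nonsingular. For the event $A$ that none of them occurs, the law $G$ is a point mass. Condition (5) then implies $t\le1-p_i$, which is (2). Hence
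$$V(A)=\frac1{1+p^T\Sigma^{-1}p}.$$
The number $1-V(A)$ is the Gallot–Kounias lower bound for the probability of the union. It is the second moment bound with optimal weights.

Suppose that $a\le p_i\le1-a$ and that the data are $\eta$-strictly feasible. Theorem 3.2 applies with $b=a^{-2}$. It shows that the minimum of $P(E_1\cup\dots\cup E_d)$, a linear program in $2^d$ variables, lies between $1-V$ and $1-V+CV^2/\eta^2$. No inequality based on single and pairwise probabilities can improve the Gallot–Kounias bound by more than this second-order term.

A recent theorem gives a complement that needs no strictness assumption. Let $\mathcal K$ be the polytope of all consistent data $(p_i,p_{ij})$, of dimension $n=d(d+1)/2$. Let $\mathcal E\supseteq\mathcal K$ consist of the data whose moment matrix of order $d+1$ is positive semidefinite. Up to an affine map these are the cut polytope and the elliptope. Their volume ratio tends to 1 as $d\to\infty$ [24].

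**Corollary 6.1.** *For data drawn uniformly from $\mathcal K$, the ratio $U(A)/V(A)$ tends to 1 in probability as $d\to\infty$.*

*Proof.* We have $U\ge t$ exactly when the data lie in $(1-t)\mathcal K$, and $V\ge t$ exactly when they lie in $(1-t)\mathcal E$. Thus $\Pr(U\ge t)=(1-t)^n$, and $\Pr(V\ge t)\le(1+o(1))(1-t)^n$ uniformly in $t$. Integrating gives $n\,\mathbb E(V-U)\to0$. Since $V\ge U$ and $nU$ converges in law to an exponential variable, the assertion follows. □

### 6.2 Copulas with Given Rank Correlations

For uniform marginals, $R$ is the matrix of Spearman correlations. Theorem 3.2 then bounds the value of a $d$-variate copula at any point.

**Example 6.1.** Let $R$ be $\eta$-strictly feasible, with all row sums equal to $\lambda$. Consider the value of the copula at $(u,\dots,u)$, where $0<u\le1/2$.

Condition (2) requires $t\le u$ and $\mu_i\le-\sqrt3(1-2u+t)$, and equality can hold in the latter for all $i$. By the Cauchy–Schwarz inequality, $\mu^TR^{-1}\mu\ge(\sum_i\mu_i)^2/(\lambda d)$, with equality for constant $\mu$. So $V=\min(u,t)$, where $t$ is the positive root of
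$$t\Big(1+\frac{3d}\lambda(1-2u+t)^2\Big)=1.$$
If $u$ and $\eta$ are fixed and $\lambda/d\to0$, then the sharp upper bound satisfies
$$U\sim\frac\lambda{3d(1-2u)^2}\quad(u<1/2),\qquad U\sim\Big(\frac\lambda{3d}\Big)^{1/3}\quad(u=1/2).$$
At $u=1/2$, the marginals alone give the bound $1/2$, and the covariances alone give the bound 1. The decay comes from using both.

### 6.3 Sums with Weak Correlations

**Example 6.2.** Let the standardized marginals be uniformly bounded, and let $R$ be $\eta$-strictly feasible with $\sum_j|R_{ij}|\le L$ for all $i$. For equal weights, $\rho\le L/\sqrt{\eta d}$. With $L$ and $\eta$ fixed, Corollary 5.1 applies as $d\to\infty$. Knowing all $d$ marginals and all $\binom d2$ covariances then gives asymptotically the same upper bound for $P(w^TX\ge y)$, at each fixed $y>0$, as knowing only the mean and variance of the sum.

## 7 Conclusions

For regular marginals and a strictly feasible correlation matrix, we have determined the sharp upper bound for a distribution function up to a relative error $O(V/\eta^2)$, in every dimension. This order is optimal. For arbitrary events the semidefinite bound is asymptotically sharp below the scale $d^{-1/2}$, and may fail to be so at that scale. For weighted sums that are weakly correlated with each term, problem (1) with a Lipschitz objective reduces asymptotically to a univariate problem with two moments.

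The constants have not been optimized and are too large for numerical use. When $V$ is not small, we obtain only an approximation within a factor that depends on $b$ and $\eta$. We do not give a test for strict feasibility in general, and we do not treat unbounded marginals.
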